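# A Sharp Lower Bound for Bayesian Justifications of the Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bayesian empirical likelihood (BEL) has been justified on the ground that its posterior merges in total variation with a genuine posterior. We ask how fast the merging can be when the prior behind the genuine posterior is chosen freely. We consider bounded moment functions that are smooth in a bounded parameter and span a finite-dimensional space. Take a linear regression or instrumental variable model with at least two coefficients and a sample space with nonempty interior. There is an open dense set of regular distributions such that every prior charging it leaves an expected distance of order at least $n^{-1/2}$ on the samples it generates. The prior need not be smooth or dominated. This order is attained locally by a suitable prior. For a scalar parameter or a vector of means, by contrast, a suitable prior attains $O(n^{-1})$ near any regular, nondegenerate distribution. The same results hold for the exponentially tilted empirical likelihood. The lower bound arises because the least favorable directions have no common invariant measure on that open set.

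Keywords: Bayesian empirical likelihood; Dutch book; Least favorable model; Total variation

## 1 Introduction

A moment restriction $\mathbb E_Q[m_\theta(X)]=0$ does not determine a likelihood for $\theta$. The Bayesian empirical likelihood (BEL) of Owen (2001) and Lazar (2003) fills the gap by inserting the empirical likelihood (EL) into Bayes' formula. It is not evident that the output is close to the posterior of anyone who holds a prior on $(\theta,Q)$.

Two kinds of justification are available. Schennach (2005) obtained a close relative, the Bayesian exponentially tilted empirical likelihood (BETEL), as a limit of genuine posteriors for a fixed sample. Sueishi (2024) fixed the prior and let the sample size grow. His Bernstein–von Mises theorems give the same normal limit for the BEL, for the posterior of a least favorable model, and for a semiparametric posterior. They give no rate.

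One might hope that a well chosen prior makes this equivalence much more accurate than a normal approximation, whose error is typically of order $n^{-1/2}$. This study shows that the hope fails already for a regression with an intercept and one slope. We work with smooth, bounded moment functions that span a finite-dimensional space, and we prove three results.

First, under an algebraic condition that we call twisting, there is a nonempty open set of distributions such that no prior charging it reproduces the BEL with expected total variation error $o(n^{-1/2})$. The underlying inequality holds for every $n$, with constants that do not depend on the prior. In regression and instrumental variable models with two or more coefficients and a sample space with nonempty interior, the open set is dense among regular distributions.

Second, the order $n^{-1/2}$ is sharp. Near any regular, nondegenerate distribution it is attained by a fixed prior.

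Third, this local rate improves to $n^{-1}$ when $\theta$ is a scalar or a vector of means. The barrier therefore comes from the way the coordinates of $\theta$ interact. All three results also hold for the BETEL.

The closest higher-order literature asks different questions. Zhong and Ghosh (2016) expanded the BEL posterior. Fang and Mukerjee (2006) and Mukerjee (2008) studied whether its quantiles have accurate frequentist coverage, a test that genuine posteriors may fail as well. Lazar (2003) examined the Bayesian validity criterion of Monahan and Boos (1992) by simulation. To our knowledge, no lower bound against arbitrary priors was known.

Several ingredients are borrowed.

- Bets that are fair under a formal posterior but favorable under sampling are classical (Stone 1976; Eaton and Freedman 2004). Druilhet and Saint Loubert Bié (2026) turn them into total variation bounds for posteriors from improper priors.
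- Our bets come from integration by parts, as in Stein's method. Rosa (2026) uses that method, with divergences of least favorable directions, to obtain upper bounds in Bernstein–von Mises theorems.
- The $n^{-1}$ construction uses the orthogonal parameters of Cox and Reid (1987), who noted that these need not exist for a vector of interest. See also Severini (1999) on profile and integrated likelihoods.
- Integrability conditions for smooth matching priors are familiar in parametric models (for example, Sakai et al. 2024). Here the prior is arbitrary and the nuisance parameter may be infinite-dimensional.

Section 2 sets out the model and classifies examples, and Section 3 describes the argument informally. Section 4 derives the geometric obstruction. Sections 5 and 6 give the lower and upper bounds, and Section 7 concludes. Proofs are in the Appendix.

## 2 Model

Let $X_1,\dots,X_n$ be i.i.d. in a Borel subset $\mathcal X$ of a Euclidean space, with empirical distribution $\mathbb P_n$. Write $Qh=\int h\,dQ$ and $\partial_k=\partial/\partial\theta_k$. The moment function $m_\theta$ takes values in $\mathbb R^l$, where $\theta\in\Theta\subset\mathbb R^p$ and $l\ge p$. Let $\mathcal Q_\theta$ be the set of all laws on $\mathcal X$ with $Qm_\theta=0$, and let $\mathcal Q=\bigcup_{\theta\in\Theta}\mathcal Q_\theta$. The following assumption is maintained throughout.

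**Assumption 2.1**

*(i) $\Theta$ is bounded and open, and $m_\theta(x)=a(\theta)+A(\theta)T(x)$. Here $a$ and $A$ are infinitely differentiable on $\mathbb R^p$, $T:\mathcal X\to\mathbb R^r$ is bounded and measurable, and $1,T_1,\dots,T_r$ are linearly independent.*

*(ii) $\pi$ is a bounded, continuous and strictly positive density on $\Theta$.*

With bounded data and parameters, condition (i) covers every moment function that is a polynomial in both.

Let $\tilde P_{\theta,\eta}$ denote the element of $\mathcal Q_\theta$ proportional to $e^{-t'm_\theta}\eta$ for some $t$, when there is one. The quasi-likelihood $L_n(\theta)$ is either the EL ratio or its exponentially tilted version:
$$
\max\Big\{\prod_{i=1}^n np_i:\ p_i\ge0,\ \sum_i p_i=1,\ \sum_i p_im_\theta(X_i)=0\Big\}
\qquad\text{or}\qquad
\prod_{i=1}^n\frac{d\tilde P_{\theta,\mathbb P_n}}{d\mathbb P_n}(X_i).
$$
It is set to zero where undefined. The quasi-posterior $\Pi_n^{EL}$ has density proportional to $\pi L_n$, or density $\pi$ if $\int\pi L_n=0$. Every statement below covers both choices.

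A *prior* is any probability measure $\Pi$ on $\{(\theta,Q):Q\in\mathcal Q_\theta\}$. Independent priors on $(\theta,\eta)$ in the projection model of Sueishi (2024) induce a special case. For $U\subset\mathcal Q$, we write $\Pi(U)$ for the probability that $Q\in U$. Let $\Pi_n$ be any version of the posterior of $\theta$. We study
$$
d_n=\sup_B\big|\Pi_n(B\mid X_1,\dots,X_n)-\Pi_n^{EL}(B\mid X_1,\dots,X_n)\big|.
$$

Let $\mathcal F_j$ be the space of functions on $\mathcal X$ that are polynomials in $T$ of degree at most $j$. "Open" and "dense" refer to the topology on $\mathcal Q$ generated by the maps $Q\mapsto Qh$ with $h\in\bigcup_j\mathcal F_j$. This is weak convergence of the law of $T(X)$. A *box* around $P$ is a set $\{Q\in\mathcal Q:\|Qh-Ph\|<\epsilon\}$, where $h$ is any bounded measurable vector function.

For any pair $(\theta,Q)$ with $\Sigma=\mathrm{Var}_Q(m_\theta)$ positive definite, whether or not $Q\in\mathcal Q_\theta$, put
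$$
\tilde m=m_\theta-Qm_\theta,\qquad G_k=Q\,\partial_km_\theta,\qquad \Gamma_k=Q[(\partial_km_\theta)\tilde m']\Sigma^{-1},
$$
$$
\dot\ell_k=-G_k'\Sigma^{-1}\tilde m,\qquad
\rho_k=\partial_km_\theta-G_k-\Gamma_k\tilde m,\qquad
\Xi_{jk}=\tilde m'\Sigma^{-1}(\rho_k\dot\ell_j-\rho_j\dot\ell_k).
$$
On the model, $\dot\ell_k$ is the score of the least favorable model. The function $\rho_k$ is the residual from regressing $\partial_km_\theta$ on $(1,m_\theta)$.

A law $P$ is *regular* if $Pm_\theta=0$ has a unique solution $\theta_P$ in $\bar\Theta$, this solution lies in $\Theta$, and at $(\theta_P,P)$ the matrix $\Sigma$ is positive definite and $G=(G_1,\dots,G_p)$ has rank $p$. By the rank condition and compactness, for each small closed ball $B$ centered at $\theta_P$ there is $c>0$ such that
$$
\|\eta m_\theta-\eta m_\vartheta\|\ge c\|\theta-\vartheta\|\quad(\theta,\vartheta\in B),\qquad \|\eta m_\theta\|\ge c\quad(\theta\in\bar\Theta\setminus B) \tag{2.1}
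$$
for all laws $\eta$ with $\eta T$ near $PT$. Hence the regular laws form an open set on which $\theta_Q$ is continuous.

We distinguish three properties of a regular law $P$.

- $P$ is *nondegenerate* if no nonzero element of $\mathcal F_3$ vanishes $P$-a.s.
- $P$ is *flat* if $G_j'\Sigma^{-1}\rho_k=G_k'\Sigma^{-1}\rho_j$ on $\mathcal X$ for all $j,k$, at $(\theta_Q,Q)$ for every $Q\in\mathcal Q$ near $P$.
- $P$ is *twisted* if, at $(\theta_P,P)$, we have $(\dot\ell_j)^r\,\Xi_{jk}\notin\mathcal F_{r+2}$ for some $j\ne k$.

The last product always lies in $\mathcal F_{r+3}$, so twisting says that its top-degree part does not cancel. All three properties are open.

**Proposition 2.1**

*Let $X=(y,w)$, and let $\mathcal X$ be bounded with nonempty interior. Let $m_\theta=z(y-x'\theta)$ with $p\ge2$, where each of $x$ and $z$ lists distinct entries of $(1,w')'$. A regular law is twisted unless $G'\Sigma^{-1}z=\gamma x$ identically for a scalar $\gamma$. Twisted laws are dense among regular laws.*

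If some regressor is not an instrument, every regular law is therefore twisted. For least squares, $z=x$, the exception is $P[\varepsilon^2xx']\propto P[xx']$ with $\varepsilon=y-x'\theta_P$, as under homoskedasticity.

For general models, let $l^+(\theta)$ be the dimension of the span of all coordinates of $m_\theta,\partial_1m_\theta,\dots,\partial_pm_\theta$. At a regular law, $l^+(\theta_P)\ge l+1$ because $G\neq0$.

**Proposition 2.2**

*Let $P$ be regular.*

*(i) If $p=1$, or if $l^+(\theta)=l+1$ for $\theta$ near $\theta_P$, then $P$ is flat.*

*(ii) If $p\ge2$, $l^+(\theta_P)\ge l+2$, and $T(\mathcal X)$ has an interior point in $\mathbb R^r$, then $P$ is twisted.*

For example, let $(x,y,z)$ range over a cube. Two ratios with a common denominator, $m_\theta=(y-\theta_1x,\ z-\theta_2x)'$, give a flat model, and so does a vector of means. A ratio together with a mean, $m_\theta=(y-\theta_1x,\ z-\theta_2)'$, gives a twisted one.

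## 3 Overview

This section is informal, and the proofs do not rely on it.

Let $V_k$ denote the derivative of a functional of $(\theta,Q)$ when $\theta_k$ moves at unit speed and $Q$ moves with score $\dot\ell_k$. For a smooth, compactly supported function $g$ of $\theta$, which may depend on the data, the quantity
$$
\frac{\partial_kg+g\,\partial_k\log L_n}{\pi}
$$
has BEL mean zero. It is thus a bet that the BEL regards as fair, with stakes of order $\sqrt n$. If $g$ is a localized plug-in version of a functional $\phi$, the expected payoff under $(\theta,Q)$ turns out to be $V_k\phi/\pi+O(n^{-1/2})$.

A Bayesian whose posterior is within $o(n^{-1/2})$ of the BEL must find this bet asymptotically fair. The prior must then satisfy
$$
\int \frac{V_k\phi}{\pi}\,d\Pi=0\qquad\text{for all }k\text{ and }\phi. \tag{3.1}
$$
In other words, $\Pi/\pi$ must be invariant under every least favorable flow.

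When $p=1$, we can transport a prior on $\mathcal Q_{\theta_0}$ along the single flow. When $p\ge2$, transport around a loop in $\Theta$ maps $\mathcal Q_{\theta_0}$ into itself, and the prior must be invariant under all such maps. Near a typical twisted law this is impossible. We find functionals $\phi_k$ for which $\sum_kV_k\phi_k$ is nonnegative on the whole model and positive near that law, which contradicts (3.1).

## 4 Least Favorable Flows

A *functional* is a map $\phi(\theta,Q)=\varphi(\theta,Qh)$, where $h$ is a bounded measurable vector function and $\varphi$ is smooth on an open set. It has *order* $j$ if the coordinates of $h$ can be taken in $\mathcal F_j$.

Let $Q_\tau\propto e^{\tau'T}Q$, and let $D_\nu\phi$ be the derivative of $\phi(\theta,Q_\tau)$ in $\tau_\nu$ at $\tau=0$. Thus $D_\nu(Qh)=\mathrm{Cov}_Q(h,T_\nu)$, and the operators $\partial_k$ and $D_\nu$ all commute. Define
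$$
V_k=\partial_k+\sum_{\nu=1}^r v_{k\nu}D_\nu,\qquad v_k=-A'\Sigma^{-1}G_k .
$$
Then $V_k(Qh)=Q[h\dot\ell_k]$ for fixed $h$, and
$$
V_k(Qm_\theta)=G_k+Q[m_\theta\dot\ell_k]=0. \tag{4.1}
$$
So the flows preserve the moment restriction. By a *bracket* we mean an iterated commutator of the $V_k$. Every bracket is a combination of $D_1,\dots,D_r$ with functionals as coefficients.

Let $\mathcal G$ be the set of twisted, nondegenerate laws $P$ with the following property. There are brackets $W_0,\dots,W_q$ and functionals $\gamma_0,\dots,\gamma_q$ of finite order, defined near $(\theta_P,P)$, such that
$$
\sum_j\gamma_jW_j=0\ \text{ at }(\theta_Q,Q)\text{ for all }Q\in\mathcal Q\text{ near }P,
\qquad
\kappa:=\sum_jW_j\gamma_j\ne0\ \text{ at }(\theta_P,P). \tag{4.2}
$$
The first condition means that the coefficients of the operator vanish. In the second, $W_j\gamma_j$ is the functional obtained by applying $W_j$ to $\gamma_j$.

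**Lemma 4.1**

*The set $\mathcal G$ is open, and it is dense in the set of twisted laws.*

By the product rule, (4.2) gives $\sum_jW_j(\gamma_j\psi)=\kappa\psi$ on the model near $P$, for every functional $\psi$. Every localized functional is therefore a sum of least favorable derivatives.

The main difficulty is to show that $\kappa\neq0$. We do this without computing the $\gamma_j$. The functional $\kappa$ involves a moment of higher degree than any moment entering the $\gamma_j$, and twisting lets us vary that moment separately.

## 5 Lower Bound

Let $h$ be a bounded measurable vector function whose coordinates include all monomials in $T$ of degree at most three. Then $Q[m_\theta m_\theta']=S(\theta,Qh)$, with $S$ smooth in $\theta$ and affine in its second argument. We call $\varphi(\theta,Qh)$ a *test functional* if $\varphi$ is smooth with compact support in $\{(\theta,\mu):\theta\in\Theta,\ S(\theta,\mu)\text{ positive definite}\}$.

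**Lemma 5.1**

*Let $\phi_1,\dots,\phi_p$ be test functionals. There is $C<\infty$ such that, for all large $n$, some function $f_n(\theta)=f_n(\theta;X_1,\dots,X_n)$ has the following properties.*

*(i) $|f_n|\le C\sqrt n$, and $f_n(\theta)=0$ unless $(\theta,\mathbb P_nh)$ lies in the support of some $\varphi_k$.*

*(ii) $\int f_n\,d\Pi_n^{EL}=0$ for every sample.*

*(iii) For all $\theta\in\Theta$ and $Q\in\mathcal Q_\theta$,*
$$
\Big|\mathbb E_Qf_n(\theta)-\frac1{\pi(\theta)}\sum_{k}V_k\phi_k(\theta,Q)\Big|\le \frac C{\sqrt n}.
$$

No Cramér condition is needed, so (iii) is uniform over discrete and continuous laws. This is what allows arbitrary priors in the main theorem.

**Theorem 5.1**

*Suppose that Assumption 2.1 holds. Let $P\in\mathcal G$, and let $N$ be a box around $P$. There are a box $U$ around $P$ and constants $c,C>0$ such that, for every $n$ and every prior $\Pi$,*
$$
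\int_{\{Q\in N\}}\mathbb E_Q[d_n]\,d\Pi\ \ge\ \frac{c\,\Pi(U)}{\sqrt n}-\frac Cn. \tag{5.1}
$$
*If $N$ is defined by polynomials in $T$, so is $U$.*

In particular, letting the prior depend on $n$ does not improve the order, as long as its mass on $U$ stays bounded away from zero.

**Corollary 5.1**

*Suppose that Assumption 2.1 holds. Let $\Pi$ be a fixed prior, and let $O\subset\mathcal Q$ be open with $\Pi(O\cap\mathcal G)>0$.*

*(i) We have*
$$
\liminf_{n\to\infty}\sqrt n\,\sup_{Q\in O}\mathbb E_Q[d_n]\ \ge\ \liminf_{n\to\infty}\sqrt n\int_{\{Q\in O\}}\mathbb E_Q[d_n]\,d\Pi\ >\ 0 .
$$

*(ii) If $\Pi$ is concentrated on a Hellinger-compact subset of $\mathcal Q$, then some $P\in O\cap\mathcal G$ in its Hellinger support satisfies $\limsup_n\sqrt n\,\mathbb E_P[d_n]>0$.*

If the model has even one twisted law, part (i) applies to every prior with full support. Part (ii) concerns a fixed prior and a fixed true law, which is the setting of Sueishi (2024). Its compactness condition is of the same kind as his finite-entropy Assumption 6.1(ii).

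**Remark 5.1**

The proof also gives a coverage statement. Take the bet $f_n$ used for Theorem 5.1 and the constant $C$ of Lemma 5.1(i). For $\alpha\in(0,1)$ and large $n$, form a randomized set that includes $\theta$ with probability
$$
1-\alpha-\min(\alpha,1-\alpha)\frac{f_n(\theta)}{C\sqrt n}.
$$
Averaged over the randomization, its BEL probability is exactly $1-\alpha$ for every sample. By (A.9), its coverage is at most $1-\alpha-c'n^{-1/2}1_U(Q)+C'/n$ throughout the model. Validity in the sense of Monahan and Boos (1992) therefore fails at order $n^{-1/2}$ under every prior that charges $U$.

**Remark 5.2**

The result for the BETEL does not contradict Schennach (2005). Her limit holds the sample fixed, however improbable it becomes under the changing prior. Inequality (5.1) averages over samples that the prior itself generates.

## 6 Attainable Rates

**Theorem 6.1**

*Suppose that Assumption 2.1 holds, and let $P$ be regular and nondegenerate. There are an open set $O\ni P$ and a fixed prior $\Pi$, whose Hellinger support is compact and contains $P$, such that*
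$$
\sup_{Q\in O}\mathbb E_Q[d_n]=O(n^{-1/2}).
$$
*If $P$ is flat, they can be chosen so that the left-hand side is $O(n^{-1})$.*

The prior depends on $P$ and $\pi$. It lives on an exponential family through $P$, and $\Pi_n$ is the version given by Bayes' formula in that family. The supremum runs over all laws in $O$, including those outside the family.

Together with Corollary 5.1(i), this determines the best locally uniform rate at every $P\in\mathcal G$. Among fixed priors that charge all neighborhoods of $P$, it is exactly $n^{-1/2}$.

## 7 Conclusion

For bounded regression and instrumental variable models with at least two coefficients and a sample space with nonempty interior, we determined how accurately a genuine posterior can match the BEL. On an open dense set of regular laws, the best local rate among priors whose support contains the law is $n^{-1/2}$. Replacing the EL by its exponentially tilted version does not help. In flat models, which include all scalar parameters, the rate $n^{-1}$ is attainable near regular, nondegenerate laws.

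We have not shown that $n^{-1}$ is optimal in flat models. Our results also leave open the behavior at laws that are neither flat nor in $\mathcal G$, and the case of moment functions that are unbounded or span an infinite-dimensional space.

## A Appendix

The positive constants $c$ and $C$ may change from line to line. Write $K(\eta,Q)=\int\log(d\eta/dQ)\,d\eta$, with the value $\infty$ unless $\eta\ll Q$. For a law $\eta$, put
$$
b=\eta m_\theta,\qquad S=\eta[m_\theta m_\theta'],\qquad\lambda=S^{-1}b,\qquad
\Psi(\theta,\eta)=\tfrac12\lambda'b+\tfrac13\eta[(\lambda'm_\theta)^3].
$$
The first lemma is a uniform form of the standard expansion of the two quasi-likelihoods (compare Schennach 2007).

**Lemma A.1**

*For all $\theta\in\Theta$ and $\eta$, we have $\inf_{Q\in\mathcal Q_\theta}K(\eta,Q)\ge c\|b\|^2$. If $S\ge c_0I$ and $\|b\|$ is small enough, depending on $c_0$, then $\tilde P_{\theta,\eta}$ exists with $\|t\|\le C\|b\|$, and*
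$$
\Psi-C\|b\|^4\le\inf_{Q\in\mathcal Q_\theta}K(\eta,Q)\le K(\eta,\tilde P_{\theta,\eta})\le\Psi+C\|b\|^4. \tag{A.1}
$$

**Proof** The first claim is Pinsker's inequality, since $m=m_\theta$ is uniformly bounded. For small $b$, we have $1+\lambda'm\ge1/2$ on $\mathcal X$. Jensen's inequality gives
$$
\eta\log(1+\lambda'm)-K(\eta,Q)\le\log Q(1+\lambda'm)=0
$$
for $Q\in\mathcal Q_\theta$. Expanding the logarithm proves the first inequality in (A.1).

The convex function $t\mapsto\eta e^{-t'm}$ has gradient $-b$ at zero and Hessian at least $cI$ on the unit ball. It therefore has a minimizer with $\|t\|\le C\|b\|$, and this minimizer defines $\tilde P_{\theta,\eta}$. The first-order condition gives $t=\lambda+\frac12S^{-1}\eta[m(\lambda'm)^2]+O(\|b\|^3)$. Hence
$$
K(\eta,\tilde P_{\theta,\eta})=t'b+\log\eta e^{-t'm}=\tfrac12t'St-\tfrac16\eta[(t'm)^3]+O(\|b\|^4)=\Psi+O(\|b\|^4).\qquad\square
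$$

For the EL, $-n^{-1}\log L_n$ is the infimum of $K(\mathbb P_n,Q)$ over $Q\in\mathcal Q_\theta$ with $Q\ll\mathbb P_n$. For the tilted version, it is $K(\mathbb P_n,\tilde P_{\theta,\mathbb P_n})$. Taking $\eta=\mathbb P_n$, we obtain in both cases
$$
L_n\le e^{-cn\|b\|^2},\qquad \log L_n=-n\Psi(\theta,\mathbb P_n)+O(n\|b\|^4), \tag{A.2}
$$
where the second relation holds under the conditions of (A.1).

**Lemma A.2**

*Let $P$ be regular, and let $\mathcal H$ be a finite-dimensional space of bounded measurable functions. Every neighborhood of $P$ contains a law $Q\in\mathcal Q_{\theta_P}$ under which no nonzero element of $\mathcal H$ vanishes a.s. Given a subspace $\mathcal H_0\ni1$ of $\mathcal H$ and $u\in\mathcal H\setminus\mathcal H_0$, there are laws arbitrarily close to such a $Q$ in total variation that agree with it on $\mathcal H_0$ but not on $u$.*

**Proof** Choose finitely many points at which only the zero element of $\mathcal H$ vanishes simultaneously, and let $R$ be uniform on them. By Lemma A.1, $Q=\tilde P_{\theta_P,(1-\epsilon)P+\epsilon R}$ works for small $\epsilon$. Let $e$ be the residual of $u$ on $\mathcal H_0$ in $L_2(Q)$. Then $Qe^2>0$, and the laws $(1+\delta e)Q$ with small $\delta\neq0$ prove the second claim. □

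**Proof of Proposition 2.1** Take $T$ to consist of the distinct nonconstant monomials in $zy$ and $zx'$. We use the coordinates $(\varepsilon,w)$, where $\varepsilon=y-x'\theta_P$. Polynomials that agree on $\mathcal X$ are identical, and elements of $\mathcal F_{r+2}$ have degree at most $2r+4$.

Put $u_k=G_k'\Sigma^{-1}z$. Then $\dot\ell_k=-\varepsilon u_k$ and $\rho_k=-zx_k-G_k-\varepsilon\Gamma_kz$, so
$$
\Xi_{jk}=\varepsilon^2(z'\Sigma^{-1}z)(x_ku_j-x_ju_k)+\varepsilon^3\cdot(\text{a polynomial in }w).
$$
Suppose that $x_ku_j-x_ju_k$ is not the zero polynomial. It has mean zero, because $P[x_ku_j]=-G_j'\Sigma^{-1}G_k$, so its degree is at least one. The polynomials $u_j$ and $u_k$ are linearly independent, so after exchanging the indices if necessary, $u_j$ has degree one. Also $z'\Sigma^{-1}z$ has degree two. Thus $(\dot\ell_j)^r\Xi_{jk}$ has degree at least $2r+5$, and $P$ is twisted.

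Otherwise $x_ku_j=x_ju_k$ for all $j,k$. Some $x_k$ is nonconstant, and it must divide $u_k$. Hence $u_k=\gamma x_k$, and then $u_j=\gamma x_j$ for all $j$, with $\gamma\ne0$.

In this exceptional case each $x_j$ is an entry of $z$, and $-P[zx']=G=\gamma P[\varepsilon^2zx']$. Therefore
$$
P[\varepsilon^2x_1^2]\,P[x_2^2]=P[\varepsilon^2x_2^2]\,P[x_1^2].
$$
Apply Lemma A.2 with $\mathcal H$ the polynomials of degree at most four, $u=\varepsilon^2x_1^2$, and $\mathcal H_0$ the span of the other monomials. It gives laws in $\mathcal Q_{\theta_P}$, arbitrarily near $P$, that violate this equality. They are twisted. □

**Proof of Proposition 2.2** (i) The case $p=1$ is trivial. If $l^+=l+1$, then $\partial_km_\theta=e\,g_k+B_km_\theta$ for a single function $e$, vectors $g_k$ and matrices $B_k$. Thus $G_k=(Qe)g_k$ with $Qe\ne0$. It follows that $\rho_k=\bar eG_k$, where $\bar e$ is the residual of $e/Qe$ on $(1,m_\theta)$. So $G_j'\Sigma^{-1}\rho_k$ is symmetric in $(j,k)$.

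(ii) Polynomials in $T$ are now determined by their values on $\mathcal X$. The $\dot\ell_k$ are linearly independent linear forms in $T-PT$, and $\Xi_{jk}$ is a cubic form in $T-PT$. If $P$ is not twisted, all $\Xi_{jk}$ therefore vanish.

Complete the coordinates of $m=m_{\theta_P}$ to a basis of the linear forms by adding forms $e_\nu$ uncorrelated with $m$. Write $\rho_k=\sum_\nu e_\nu\rho_{k\nu}$ with $\rho_{k\nu}\in\mathbb R^l$. Then
$$
(m'\Sigma^{-1}\rho_{k\nu})\,\dot\ell_j=(m'\Sigma^{-1}\rho_{j\nu})\,\dot\ell_k\qquad\text{for all }j,k,\nu.
$$
Unique factorization gives $\rho_{k\nu}=t_\nu G_k$ with scalars $t_\nu$ that do not depend on $k$. Hence $\partial_km=(1+\sum_\nu t_\nu e_\nu)G_k+\Gamma_km$. This gives $l^+(\theta_P)\le l+1$, a contradiction. □

**Proof of Lemma 4.1** Openness follows from the definition. Let $O$ be a nonempty open set of twisted laws. By Lemma A.2, we may shrink $O$ and relabel the indices so that its elements are nondegenerate and twisted with $(j,k)=(1,2)$. We find an element of $\mathcal G$ in $O$. Steps 1 and 2 concern all pairs with $\Sigma$ positive definite, on or off the model.

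*Step 1: orders of the brackets.* The functionals $\Sigma$, $G_k$, $\Gamma_k$ and $v_k$ have order 2. Each of $D_\nu$ and $V_k$ raises a positive order by at most one. Set $W_0=[V_1,V_2]$ and $W_{j+1}=[V_1,W_j]$. Then $W_j=\sum_\nu w_{j\nu}D_\nu$, where
$$
w_0=V_1v_2-V_2v_1,\qquad w_{j+1}=V_1w_j-W_jv_1 .
$$
Let $R=\mathrm{Cov}_Q(m_\theta,T)$. By (4.1), every bracket annihilates $Qm_\theta$, so
$$
Rw_j=0. \tag{A.3}
$$
With $\beta_k=\Sigma^{-1}G_k$, we have $w_0=(\partial_2A)'\beta_1-(\partial_1A)'\beta_2+A'e$ for some vector $e$. Since $RA'=\Sigma$, equation (A.3) determines $e$ as a functional of order 2. It also gives
$$
w_0'(T-QT)=G_1'\Sigma^{-1}\rho_2-G_2'\Sigma^{-1}\rho_1. \tag{A.4}
$$
Thus $w_0$ has order 2, and by induction $w_j$ has order $j+2$.

*Step 2: divergences.* Let $\mathrm{div}$ be the divergence in the coordinates $(\theta,\tau)$ with respect to the measure $\det\Sigma\,d\theta\,d\tau$. It obeys the usual rules
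$$
\mathrm{div}(\gamma W)=\gamma\,\mathrm{div}W+W\gamma,\qquad \mathrm{div}[V,W]=V\,\mathrm{div}W-W\,\mathrm{div}V .
$$
With $\tilde T=T-QT$, direct differentiation gives
$$
D_\nu\Sigma=Q[\tilde m\tilde m'\tilde T_\nu],\qquad
D_\nu\beta_k=\Sigma^{-1}Q[(\partial_km_\theta+\tilde m\dot\ell_k)\tilde T_\nu],\qquad
D_\nu\Gamma_k=Q[\rho_k\tilde m'\tilde T_\nu]\Sigma^{-1}.
$$
Put $s_k=Q[\tilde m'\Sigma^{-1}\tilde m\,\dot\ell_k]$. Then $\sum_\nu D_\nu v_{k\nu}=-\mathrm{tr}\,\Gamma_k-s_k$ and $V_k\log\det\Sigma=2\,\mathrm{tr}\,\Gamma_k+s_k$. Adding these gives $\mathrm{div}V_k=\mathrm{tr}\,\Gamma_k$, which has order 2.

We claim that
$$
\mathrm{div}W_j=Q[(\dot\ell_1)^j\,\Xi_{12}]+(\text{a functional of order }j+2). \tag{A.5}
$$
For $j=0$, we have $\mathrm{div}W_0=V_1\mathrm{tr}\,\Gamma_2-V_2\mathrm{tr}\,\Gamma_1$. The $\theta$-derivatives have order 2. By the formula for $D_\nu\Gamma_k$, the remaining terms sum to $Q\,\Xi_{12}$.

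For the induction step, use $\mathrm{div}W_{j+1}=V_1\mathrm{div}W_j-W_j\mathrm{tr}\,\Gamma_1$. The last term has order $j+3$, as does $V_1$ applied to the remainder in (A.5). Write $(\dot\ell_1)^j\Xi_{12}=\sum_i a_ih_i$, with fixed $h_i\in\mathcal F_{j+3}$ and coefficients $a_i$ of order 2. Then
$$
V_1\sum_ia_i\,Qh_i=Q[(\dot\ell_1)^{j+1}\Xi_{12}]+\sum_i(V_1a_i)\,Qh_i .
$$
The last sum has order $j+3$, which proves (A.5).

*Step 3: the first linear relation.* Let $q$ be the smallest integer such that $w_0,\dots,w_q$ are linearly dependent at $(\theta_Q,Q)$ for every $Q\in O$. Then $0\le q\le r$. The set $O_1\subset O$ on which $w_0,\dots,w_{q-1}$ are independent is open and nonempty.

Let $\gamma_q=1$, and let $-\gamma_0,\dots,-\gamma_{q-1}$ be the least squares coefficients of $w_q$ on $w_0,\dots,w_{q-1}$. These functionals have order $q+2$. The operator $W^*=\sum_j\gamma_jW_j$ has coefficient vector $w^*=\sum_j\gamma_jw_j$, which vanishes at $(\theta_Q,Q)$ for $Q\in O_1$.

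We show that $\mathrm{div}W^*$ vanishes there too. Fix $Q\in O_1$, and let $J$ be the Jacobian of $\tau\mapsto w^*(\theta_Q,Q_\tau)$ at zero. Since $w^*=0$ at $\tau=0$, we have $\mathrm{div}W^*=\mathrm{tr}\,J$. Differentiating the identity $Rw^*=0$ gives $RJ=0$.

Near zero, $w^*$ also vanishes on $\{\tau:Q_\tau m_{\theta_Q}=0\}$. Because $R$ has rank $l$, this set is a manifold with tangent space $\ker R$. So $J$ vanishes on $\ker R$, which contains its range. Hence $J^2=0$ and $\mathrm{tr}\,J=0$.

*Step 4: $\kappa$ is not identically zero.* On $O_1$ we have $0=\mathrm{div}W^*=\kappa+\sum_j\gamma_j\,\mathrm{div}W_j$. By (A.5),
$$
\kappa=-Q[(\dot\ell_1)^q\,\Xi_{12}]+(\text{a functional of order }q+2)\qquad\text{on }O_1.
$$
Choose $Q\in O_1$ by Lemma A.2 with $\mathcal H=\mathcal F_{q+3}$, and let $u=(\dot\ell_1)^q\Xi_{12}$ at $(\theta_Q,Q)$. Then $u\notin\mathcal F_{q+2}$, since otherwise $(\dot\ell_1)^r\Xi_{12}\in\mathcal F_{r+2}$.

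Lemma A.2 now gives a law $Q^*$ close to $Q$ that agrees with it on $\mathcal F_{q+2}$ but not on $u$. This law lies in $O_1$. It has the same parameter value as $Q$, the same function $u$, and the same value of every functional of order $q+2$. Thus $\kappa$ differs at $Q$ and $Q^*$, and one of them belongs to $\mathcal G$. □

**Proof of Lemma 5.1** Choose a smooth, compactly supported $\omega:\mathbb R\to\mathbb R$ with $\mathbb E\,\omega(\chi^2_l)=1$, and put $\Omega(z)=\omega(\|z\|^2)$. Evaluate $b$, $S$ and $\lambda$ at $\eta=\mathbb P_n$, and define
$$
\Lambda_n=-n\Psi(\theta,\mathbb P_n),\qquad
g_k=\phi_k(\theta,\mathbb P_n)\,\omega(nb'S^{-1}b),\qquad
\bar f_n=\sum_k(\partial_kg_k+g_k\,\partial_k\Lambda_n).
$$
On the supports of the $g_k$, we have $S\ge cI$, $\|b\|\le Cn^{-1/2}$ and $\pi\ge c$. Hence $|\bar f_n|\le C\sqrt n$, and (A.2) gives $e^{\Lambda_n}/L_n=1+O(n^{-1})$ there. Set
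$$
f_n=\frac{\bar f_n\,e^{\Lambda_n}}{\pi L_n}
$$
on these supports, and $f_n=0$ elsewhere. Property (i) is then clear.

Property (ii) holds because $\int f_n\pi L_n\,d\theta=\sum_k\int\partial_k(g_ke^{\Lambda_n})\,d\theta=0$. If $\int\pi L_n=0$, then all $g_k$ vanish identically and $f_n=0$.

Since $f_n=\bar f_n/\pi+O(n^{-1/2})$, for (iii) it suffices to show that
$$
\mathbb E_Q[\partial_kg_k+g_k\,\partial_k\Lambda_n]=V_k\phi_k(\theta,Q)+O(n^{-1/2}) \tag{A.6}
$$
uniformly on the model. Fix a small compact neighborhood of the support of $\varphi_k$. If $(\theta,Qh)$ lies outside it, then $V_k\phi_k=0$ and the expectation is exponentially small by Hoeffding's inequality.

Inside it, the eigenvalues of $\Sigma$ are bounded away from zero. Multiplying the moment function by a constant invertible matrix changes nothing in (A.6), so we may assume $\Sigma=I$ at the given pair. Drop the index $k$ from $g_k$, $\phi_k$, $\varphi_k$, $\dot\ell_k$ and $\Gamma_k$. Write $m=m_\theta$, $\dot m=\partial_km_\theta$, $\mathbb G_n=\sqrt n(\mathbb P_n-Q)$, and
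$$
\xi=\mathbb G_nh,\qquad Z=\mathbb G_nm,\qquad Y=\mathbb G_n\dot m,\qquad Y^*=\mathbb G_n(m\dot\ell),\qquad M=Q[\dot\ell\,mm'].
$$
The vectors $Z$, $Y$ and $Y^*$ are linear in $\xi$.

Let $\doteq$ denote equality up to a term bounded by $C(1+\|\xi\|)^C/\sqrt n$. Such a term has expectation $O(n^{-1/2})$. On the event $\|\xi\|\ge\epsilon\sqrt n$, any quantity of polynomial size in $n$ and $\xi$ is such a term, so Taylor expansions around $Qh$ are valid in this sense. In particular, $g\doteq\phi\,\Omega(Z)$, where $\phi=\phi(\theta,Q)$.

*The score.* We have
$$
\partial_k\Lambda_n=-n\lambda'\mathbb P_n\dot m+n\lambda'\mathbb P_n[\dot mm']\lambda-n\mathbb P_n\big[(\lambda'm)^2(m'\partial_k\lambda+\lambda'\dot m)\big].
$$
Insert $b=Z/\sqrt n$, $S=I+\mathbb G_n(mm')/\sqrt n$, $\partial_k\lambda\doteq G_k$ and $\dot\ell=-G_k'm$. The three terms become $\sum_i\dot\ell(X_i)-Z'Y-Z'Y^*$, $Z'\Gamma Z$ and $Z'MZ$, respectively. Thus
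$$
\partial_k\Lambda_n-\sum_i\dot\ell(X_i)\doteq-Z'(Y-\Gamma Z)-Z'(Y^*-MZ). \tag{A.7}
$$

*The leading term.* At fixed $\theta$, write $g=F(\xi)$. The derivatives of $F$ of each order are bounded uniformly in $n$. Let $\tilde h=h-Qh$ and $\xi^-=\xi-\tilde h(X_1)/\sqrt n$, which is independent of $X_1$. By exchangeability, $\mathbb E[g\sum_i\dot\ell(X_i)]=n\mathbb E[\dot\ell(X_1)F(\xi)]$. Expanding $F$ around $\xi^-$ gives
$$
\mathbb E\Big[g\sum_i\dot\ell(X_i)\Big]=\sqrt n\,Q[\dot\ell h]'\,\mathbb E\nabla F(\xi)+\tfrac12\mathrm{tr}\big(Q[\dot\ell\,\tilde h\tilde h']\,\mathbb E\nabla^2F(\xi)\big)+O(n^{-1/2}). \tag{A.8}
$$
Here we used $\mathbb E\nabla^jF(\xi^-)=\mathbb E\nabla^jF(\xi)+O(n^{-1})$, which holds because $Q\tilde h=0$. The trace term equals $\frac12\phi\,\mathbb E\,\mathrm{tr}(M\nabla^2\Omega(Z))+O(n^{-1/2})$.

The sum $\partial_kg+\sqrt n\,Q[\dot\ell h]'\nabla F(\xi)$ is the derivative of $g$ when $\theta_k$ moves at unit speed and $\mathbb P_nh$ moves with velocity $Q[\dot\ell h]$. Along this motion:

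- the derivative of $\varphi$ is $\doteq V_k\phi$;
- the derivative of $b$ is $\mathbb P_n\dot m-G_k=Y/\sqrt n$;
- the derivative of $S$ is $\doteq\Gamma+\Gamma'+M$.

The sum is therefore
$$
\doteq(V_k\phi)\,\Omega(Z)+\phi\,\omega'(\|Z\|^2)\{2Z'(Y-\Gamma Z)-Z'MZ\}.
$$

*The Gaussian limit.* Combine this with (A.7) and (A.8). Up to $O(n^{-1/2})$, the left-hand side of (A.6) is the expectation of
$$
\begin{aligned}
(V_k\phi)\,\Omega(Z)&+\phi\,\{2\omega'(\|Z\|^2)-\Omega(Z)\}\,Z'(Y-\Gamma Z)-\phi\,\Omega(Z)\,Z'(Y^*-MZ)\\
&+\phi\,\{\tfrac12\mathrm{tr}(M\nabla^2\Omega(Z))-\omega'(\|Z\|^2)\,Z'MZ\}.
\end{aligned}
$$
This is a smooth function of $\xi$ with polynomially bounded derivatives. Replace the summands of $\xi$ one at a time by Gaussian vectors with the same mean and covariance, as in Lindeberg's argument. Each replacement changes the expectation by $O(n^{-3/2})$, uniformly in $Q$.

For Gaussian $\xi$, we have $Z\sim N(0,I)$, $\mathbb E[Y\mid Z]=\Gamma Z$ and $\mathbb E[Y^*\mid Z]=MZ$. So the second and third terms have mean zero. The fourth has mean zero by Gaussian integration by parts, and the first has mean $V_k\phi$. This proves (A.6). □

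**Proof of Theorem 5.1** Write $N=\{Q:\|Qh_0-Ph_0\|<\epsilon\}$. Form $h$ by appending to $h_0$ all monomials in $T$ up to a degree that is at least three and at least the orders of $\kappa$ and the $\gamma_j$. Take the degree large enough that the neighborhood in (4.2) contains a box defined by these monomials.

Let $\chi(\theta,Q)=\chi_0(\theta,Qh)$, where $\chi_0\ge0$ is smooth, equals one near $(\theta_P,Ph)$, and is supported in a ball around that point of radius less than $\epsilon/2$. Take the ball so small that, on its closure, $\theta\in\Theta$, $\Sigma$ is positive definite, and the $\gamma_j/\kappa$ are smooth. Also require that every model pair in it is regular and satisfies the first relation in (4.2). Then
$$
\chi=\sum_jW_j(\gamma_j\chi/\kappa)\qquad\text{at every pair with }Q\in\mathcal Q_\theta .
$$

Each $W_j$ is a signed sum of products of the $V_k$. Collecting terms by their leftmost factor gives $\chi=\sum_kV_k\phi_k$ on the model. The $\phi_k$ are smooth functions of $\theta$, $Qh$ and finitely many further bounded moments, and they vanish off the support of $\chi_0$. A cutoff outside the range of the further moments makes them test functionals. Lemma 5.1 now gives, for large $n$,
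$$
\mathbb E_Qf_n(\theta)\ \ge\ \frac{\chi(\theta,Q)}{\pi(\theta)}-\frac C{\sqrt n}\ \ge\ c\,1_U(Q)-\frac C{\sqrt n}\qquad(Q\in\mathcal Q_\theta), \tag{A.9}
$$
where $U$ is a small box defined by $h$, consisting of regular laws with $\chi(\theta_Q,Q)=1$.

Let $E=\{\|\mathbb P_nh_0-Ph_0\|\le\epsilon/2\}$. Outside $E$, the bet $f_n$ vanishes identically. Take expectations under the joint law of $(\theta,Q,X_1,\dots,X_n)$ determined by $\Pi$. By the definition of a posterior and Lemma 5.1(i)–(ii),
$$
c\,\Pi(U)-\frac C{\sqrt n}\le\mathbb Ef_n(\theta)=\mathbb E\int f_n\,d(\Pi_n-\Pi_n^{EL})\le2C\sqrt n\;\mathbb E[d_n1_E].
$$
For $Q\notin N$, Hoeffding's inequality gives $Q^n(E)\le Ce^{-cn}$. This proves (5.1) for large $n$. Enlarging $C$ covers the remaining $n$. No constant depends on $\Pi$. □

**Proof of Corollary 5.1** (i) The topology is second countable, so some $P\in O\cap\mathcal G$ has only neighborhoods of positive mass. Apply Theorem 5.1 to a box $N\subset O$ around $P$ defined by polynomials in $T$. The resulting $U$ is open, so $\Pi(U)>0$.

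(ii) Let $\mathcal S$ be the Hellinger support. It is compact, and boxes generate a Hausdorff topology weaker than the Hellinger topology. The two topologies therefore agree on $\mathcal S$.

Suppose that $\sqrt n\,\mathbb E_Q[d_n]\to0$ for every $Q$ in the nonempty, relatively open set $\mathcal S\cap O\cap\mathcal G$. Each map $Q\mapsto\mathbb E_Q[d_n]$ is Hellinger continuous. By Baire's theorem, there are $P$ in this set and a box $N$ around it, with $N\cap\mathcal S\subset O\cap\mathcal G$, such that $\sqrt n\,\mathbb E_Q[d_n]$ is bounded uniformly in $n$ and $Q\in N\cap\mathcal S$.

By dominated convergence, the left-hand side of (5.1) is then $o(n^{-1/2})$. But $\Pi(U)>0$ because $P\in\mathcal S$, which is a contradiction. □

**Proof of Theorem 6.1**

*Step 1: the prior.* Let $1$ and the coordinates of $h$ form a basis of $\mathcal F_3$, and consider the laws $Q^u\propto e^{u'h}P$. By nondegeneracy, $u\mapsto Q^uh$ is a local diffeomorphism. For $s$ near $Ph$, let $\eta_s$ be the member with $\eta_sh=s$.

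The derivative of $Q^um_\theta$ in $u$ has rank $l$ at $(\theta_P,0)$. Near this point, the solutions of $Q^um_\theta=0$ therefore form a manifold with coordinates $(\theta,\zeta)$. Denote the corresponding laws by $Q_{\theta,\zeta}$, with $Q_{\theta_P,0}=P$.

The $V_k$ are tangent to this manifold by (4.1). If $P$ is flat, they commute on it, by (A.4) applied to each pair of indices. In that case we choose the coordinates by following their flows from the slice $\theta=\theta_P$. Then differentiation in $\theta_k$ at fixed $\zeta$ is $V_k$, so
$$
\partial_k\log\frac{dQ_{\theta,\zeta}}{dP}=-G_k'\Sigma^{-1}m_\theta, \tag{A.10}
$$
with $G_k$ and $\Sigma$ evaluated at $(\theta,Q_{\theta,\zeta})$.

Let $H(s,\theta,\zeta)=K(\eta_s,Q_{\theta,\zeta})$. At $(Ph,\theta_P,0)$, we have $H_\zeta=0$, and $H_{\zeta\zeta}$ is positive definite. Choose a small closed ball $B'$ around zero. Then choose a closed ball $B$ around $\theta_P$ and a neighborhood of $Ph$, both small enough that $H$ is uniformly strongly convex in $\zeta\in B'$ and has a smooth minimizer $\hat\zeta(s,\theta)$ in the concentric ball of half the radius.

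Under $\Pi$, let $\theta$ have density proportional to $\pi1_B$, let $\zeta$ be independent and uniform on $B'$, and set $Q=Q_{\theta,\zeta}$. The Hellinger support is compact and contains $P$.

*Step 2: the marginal likelihood.* Let $O=\{Q\in\mathcal Q:\|Qh-Ph\|<\epsilon\}$ with $\epsilon$ small, and fix $Q\in O$. Write $s=\mathbb P_nh$, $s_Q=Qh$ and $b(\theta)=\mathbb P_nm_\theta$. We may assume $\|s-s_Q\|\le\epsilon$, since the complement has exponentially small probability.

As a function of $(\theta,\zeta)$, the likelihood is proportional to $e^{-nH(s,\theta,\zeta)}$. Let $H^*(s,\theta)$ and $F(s,\theta)$ be the values of $H$ and $(\det H_{\zeta\zeta})^{-1/2}$ at $\hat\zeta$. Laplace's method, applied uniformly on a compact set of $(s,\theta)$, shows that $\Pi_n$ has density proportional to
$$
u_2(\theta)=\pi(\theta)\,1_B(\theta)\,e^{-nH^*(s,\theta)}\,\frac{F(s,\theta)}{F(s,\theta_Q)}\,\{1+O(n^{-1})\}.
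$$
The density of $\Pi_n^{EL}$ is proportional to $u_1=\pi L_n$.

The law $\tilde P_{\theta,\eta_s}$ belongs to the exponential family. For $B$ and $\epsilon$ small, it equals $Q_{\theta,\zeta}$ for some $\zeta\in B'$. So $H^*$ lies between the two middle terms of (A.1) with $\eta=\eta_s$. Since $\eta_s$ and $\mathbb P_n$ agree on $\mathcal F_3$, they have the same $b$, $S$ and $\Psi$. By (A.2),
$$
|nH^*+\log L_n|\le Cn\|b(\theta)\|^4\qquad(\theta\in B).
$$

Put $J=1+n\|s-s_Q\|^2$ and $y(\theta)=J+n\|b(\theta)\|^2$. Since $\|b(\theta_Q)\|\le C\|s-s_Q\|$, relation (2.1) gives $\|\theta-\theta_Q\|^2\le Cy/n$ on $B$. Hence $|\log F(s,\theta)-\log F(s,\theta_Q)|\le C(y/n)^{1/2}$.

In the flat case this bound improves. Because $\eta_{s_Q}m_{\theta_Q}=0$, equation (A.10) gives $H_\theta(s_Q,\theta_Q,\zeta)=0$ for every $\zeta$. Thus $H_{\theta\zeta}$ and $H_{\theta\zeta\zeta}$ vanish there, and consequently $\partial_\theta\hat\zeta=0$ and $\partial_\theta F=0$ at $(s_Q,\theta_Q)$. The bound becomes
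$$
C\|\theta-\theta_Q\|\,(\|\theta-\theta_Q\|+\|s-s_Q\|)\le Cy/n .
$$

Let $\delta_n=n^{-1/2}$ in general and $\delta_n=n^{-1}$ in the flat case. We have shown that $|\log(u_2/u_1)|\le C\delta_ny^2$ on $B$. Off $B$, we have $y\ge cn$ by (2.1). Therefore
$$
|u_1-u_2|\le C\delta_n\,y^2\,(u_1+u_2)\qquad\text{on }\Theta. \tag{A.11}
$$

*Step 3: integration.* Lemma A.1 gives $u_i\le Ce^{-cn\|b\|^2}$ for $i=1,2$. For large $n$, it also gives $u_i\ge ce^{-CJ}$ when $\|\theta-\theta_Q\|\le n^{-1/2}$. Hence $\int u_i\ge cn^{-p/2}e^{-CJ}$.

If $\theta^*$ minimizes $\|b\|$ on $B$, then (2.1) gives $\|b(\theta)\|\ge c\|\theta-\theta^*\|$ on $\Theta$. So $\int e^{-c'n\|b\|^2}d\theta=O(n^{-p/2})$ for every $c'>0$. Split the integral of $y^2u_i$ at $n\|b\|^2=M_0J$, where $M_0$ is a large constant. This yields
$$
\frac{\int y^2u_i}{\int u_i}\le(1+M_0)^2J^2+Ce^{CJ-cM_0J/2}\le C'J^2 .
$$
By (A.11),
$$
d_n\le\frac{\int|u_1-u_2|}{\max(\int u_1,\int u_2)}\le C\delta_nJ^2 .
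$$
Since $h$ is bounded, $\sup_Q\mathbb E_QJ^2$ is bounded in $n$, and the theorem follows. □
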